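# The Exact Exponent for Refitting after K-Fold Cross-Validation with Convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares over a convex class with a strictly convex penalty, cross-validated on equal folds of size $\ell=n/K$ and then refitted. Suppose the data are i.i.d., the noise density is bounded below near zero, and the tuning grid has polynomial size. If the selected parameter is multiplied by $1-1/K$, then the truncated squared risk of the refit is at most of the order of the held-out error raised to the power $\min\{2/3,1/\ell\}$. The bound has a remainder $(\log n/n)^{1/\ell}$ and, when $\ell=2$, a logarithmic factor. Bounded examples with Gaussian noise, which vary with $n$, show that this exponent is optimal for every fixed $\ell$. They also show that the refit can be inconsistent while the held-out error vanishes, both when $\ell\to\infty$ and, for every $K$, when the multiplier is omitted.

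# 1 Refitting after K-Fold Cross-Validation

Suppose we observe $n$ i.i.d. pairs $(x_i,y_i)$ with $x_i\sim\mu$ and $y_i=g^*(x_i)+\epsilon_i$. The index set $D$ is divided in advance into $K\ge2$ folds $D_k$, each of size $\ell=n/K$. Write $D_{-k}=D\setminus D_k$, $\|h\|^2=\int h^2d\mu$ and $\|h\|_S^2=|S|^{-1}\sum_{i\in S}h(x_i)^2$.

For a convex class $\mathcal G$ and a penalty $\Omega$, define

$$\hat g_\lambda(\cdot|S)=\arg\min_{g\in\mathcal G}\frac12\|y-g\|_S^2+\lambda\Omega(g),\qquad \hat\lambda\in\arg\min_{\lambda\in\Lambda}\sum_{k=1}^K\|y-\hat g_\lambda(\cdot|D_{-k})\|_{D_k}^2 .$$

The *held-out error* is

$$\theta(\lambda)=\frac1K\sum_{k=1}^K\|\hat g_\lambda(\cdot|D_{-k})-g^*\|_{D_k}^2 .$$

We ask how well it controls the *plain* and *rescaled* refits

$$\hat g^{\rm pl}_\lambda=\hat g_\lambda(\cdot|D),\qquad \hat g^{\rm rs}_\lambda=\hat g_{(1-1/K)\lambda}(\cdot|D).$$

(Liu and Dobriban (2020) proposed this rescaling for ridge regression. Zhu and Jiang (2026) study related adjustments for the lasso.)

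The note [N] takes $\Omega(g)=P^v(g)+\frac w2\|g\|^2$ with $P$ a semi-norm. When the envelope is bounded and its other parameters are polynomial in $n$, its main claim reads

$$\|\hat g^{\rm pl}_{\hat\lambda}-g^*\|_D^2\le C\left(K\theta(\hat\lambda)+\frac{\log n}{\ell}\right).\tag{1}$$

(The notation of [N] also allows an additive constant. We omit it, since the claim would then be empty for bounded classes.)

Our examples satisfy the hypotheses of [N], including those of its Lemma 0. Call a problem *regular* if the following hold, where $C_0$ is a large absolute constant.

- $\mu$ is uniform on at most $n^{C_0}$ points, and $\epsilon\sim N(0,1)$ is independent of $x$.
- $\mathcal G$ is compact and convex, contains $g^*$, and consists of functions bounded by $3$.
- $v=w=2$, and $P$ is a Euclidean norm with $\|h\|\le P(h)\le n^{C_0}\|h\|$.
- $\Lambda=[\lambda_{min},1]$ with $\lambda_{min}\ge n^{-C_0}$.

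**Theorem 1.** In each case below, for all large $n$, there is a regular problem on which the conclusion holds with probability at least $1-C/n$.

(a) Fix $\ell\ge1$. Suppose $0<s\le c_\ell$, $0<q\le1$ and $s^2(sq)^\ell\ge\log^2n/n$. Then

$$\theta(\hat\lambda)\le C_\ell\,s^2(sq)^\ell,\qquad \mu\{|\hat g^{\rm rs}_{\hat\lambda}-g^*|\ge s/2\}\ge q/2 .$$

(b) Suppose $\ell$ exceeds an absolute constant. Then

$$\theta(\hat\lambda)\le C\left(e^{-c\ell}+\frac{\log^2n}{n}\right),\qquad \mu\{|\hat g^{\rm rs}_{\hat\lambda}-g^*|\ge1/2\}\ge1/2 .$$

(c) Let $K\ge2$ be any divisor of $n$. Then

$$\theta(\hat\lambda)\le C\frac{\log^2n}{n},\qquad \mu\{|\hat g^{\rm pl}_{\hat\lambda}-g^*|\ge1/2\}\ge1/2,\qquad \|\hat g^{\rm pl}_{\hat\lambda}-g^*\|_D^2\ge1/6 .$$

Part (c) disproves (1) whenever $\ell/\log^2n\to\infty$, in particular for fixed $K$. It also rules out the versions with the population norm on the left or the oracle parameter on the right. (The gap in [N] is in its Lemmas 3 and 6, where a tail bound for fixed functions is applied to functions of the same noise.)

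The next theorem matches part (a). Define the truncated risk

$$R(g)=\int\min\{(g-g^*)^2,1\}\,d\mu .$$

On a regular problem, $R(g)\le\|g-g^*\|^2\le36R(g)$. For $\theta\le1$ put

$$\psi_1(\theta)=\theta^{2/3},\qquad \psi_2(\theta)=\sqrt{\theta\log(e/\theta)},\qquad \psi_\ell(\theta)=\theta^{1/\ell}\quad(\ell\ge3),$$

and put $\psi_\ell(\theta)=1$ for $\theta>1$.

**Theorem 2.** Suppose $\Lambda$ is finite and $\lambda\Omega$ is strictly convex on $\mathcal G$ for each $\lambda\in\Lambda$. More generally, $\Lambda$ may index any finite family of strictly convex penalties chosen in advance. Suppose that, given $x$, the noise has a density at least $\nu>0$ on $[-1,1]$. For $\delta\in(0,1)$ let $L=\log_2(4n^2|\Lambda|/\delta)$. With probability at least $1-\delta$, for all $\lambda\in\Lambda$ and $s\in(0,1]$,

$$\mu\{|\hat g^{\rm rs}_\lambda-g^*|\ge s\}\le\frac{C}{\nu s}\left(\frac{\theta(\lambda)}{s^2}+\frac Ln\right)^{1/\ell},\tag{2}$$

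$$R(\hat g^{\rm rs}_\lambda)\le\frac C\nu\left(\psi_\ell(\theta(\lambda))+\left(\frac Ln\right)^{1/\ell}\right).\tag{3}$$

Section 3.1 extends (3) to the intervals $\Lambda$ of regular problems. Thus, for a fixed fold size, the best exponent of the held-out error is

$$\min\{2/3,\;K/n\}.$$

Even leave-one-out does not give a linear bound.

Three limits should be kept in mind.

- The examples depend on $n$ and $K$, and their constants are not optimized.
- For $\ell=2$, a factor $\sqrt{\log(e/\theta)}$ remains between our upper and lower bounds on the risk.
- Like (1), Theorem 2 compares the refit with the folds at the same parameter. It does not assert that $\theta(\hat\lambda)$ is small.

(Lecué and Mitchell (2012) show that refitting general procedures needs extra assumptions, and Feng and Simon (2020) average the fold fits for this reason. For the lasso, see Chatterjee and Jafarov (2015) and Chetverikov, Liao and Chernozhukov (2021). Zou, Rahnama Rad and Maleki (2026) obtain sharp dependence on $K$ for risk estimation under stability conditions. Nachum, Urbanke and Weinberger (2025) give lower bounds for risk estimation. Theorem 2 has no design, stability or entropy condition. We know of no earlier determination of this exponent.)

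### Notation

$C,c$ are positive absolute constants, and $C_\ell,c_\ell$ depend only on $\ell$. Their values may change between lines. For a vector, $|\cdot|$ is the Euclidean norm. Fits are assumed to exist and to be measurable, which is automatic for regular problems.

# 2 Proof

Steps 1–4 prove Theorem 1, and Steps 5–6 prove Theorem 2.

### Step 1: Build the examples

Let $M=n^4$ and let $\mu$ be uniform on $\{0,1,\dots,M\}$. The construction depends on a function $h:\{1,\dots,M\}\to[0,1]$, a set $A\subseteq\{1,\dots,M\}$ and numbers $\tau,W\in[0,n]$. Put

$$\gamma=n^{-4},\qquad\eta=n^{-13},\qquad\zeta=n^{-23},\qquad \kappa(t)=\tau(1+t)+Wt_++\frac\gamma2t^2 .$$

For $f\in[-3,3]^M$ and $t\in[-1,1]$ define

$$\Psi(f,t)=\sum_{x\in A}\big(|f(x)|-h(x)-\eta(1+t)\big)_++\eta\kappa(t)+\zeta|f-th|^2 .$$

The variable $t$ widens a tube very slightly, and it also sets the prediction $th(x)$ at unobserved points. (A tube of fitted width is the idea of $\nu$-support vector regression, due to Schölkopf et al. (2000). Absorbing noise in narrow spikes is familiar from benign overfitting, for example Haas et al. (2023).)

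Lemma 0 realizes $\Psi$ in a regular problem with $g^*=0$ on $\{1,\dots,M\}$. Provided no $x_i$ is $0$, the restriction of $\hat g_\lambda(\cdot|S)$ to these points is obtained by minimizing

$$\frac1{2\alpha}\sum_{i\in S}(y_i-f(x_i))^2+\Psi(f,t),\qquad \alpha=B|S|\lambda,\qquad B=\frac{8}{(M+1)\zeta}.\tag{4}$$

For the fold fits, $\alpha$ ranges over $I=[n^{-3},B(n-\ell)]$. Let $\hat\alpha\in I$ correspond to $\hat\lambda$. The rescaled refit uses $\hat\alpha$, and the plain refit uses $\alpha'=\hat\alpha K/(K-1)$.

We condition on no $x_i$ being $0$. The $x_i$ are then uniform on $\{1,\dots,M\}$, and the $y_i$ are standard normal and independent of them. Outside an event of probability $C/n$,

$$\text{the }x_i\text{ are distinct},\qquad \max_i|y_i|\le2\sqrt{\log n},\qquad \sum_i|y_i|\le n.\tag{5}$$

We assume (5), and discard finitely many further events of probability $C/n$ below.

Define the *vote* of observation $i$ by

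$$\omega_i(\alpha)=\min\{z_i/\alpha,1\},\qquad z_i=(|y_i|-h(x_i))_+\,1\{x_i\in A\}.$$

Let $V_S=\sum_{i\in S}\omega_i$, and write $V,V_k,V_{-k}$ when $S=D,D_k,D_{-k}$. These functions are continuous and nonincreasing, and $V(\alpha)\le n/\alpha$ by (5). Define the staircase

$$\varphi(u)=\min\left\{\frac{(u-\tau-W)_+}{\gamma},1\right\}-\min\left\{\frac{(\tau-u)_+}{\gamma},1\right\}.$$

It equals $-1$ for $u\le\tau-\gamma$, vanishes on $[\tau,\tau+W]$, and equals $1$ for $u\ge\tau+W+\gamma$.

By Lemma 1, the fit on $S$ predicts $\varphi(V_S(\alpha))h(x)$, up to $n^{-2}$, at every unobserved $x\ge1$. Hence $\theta$ is within $3n^{-2}$ of

$$\vartheta(\alpha)=\frac1n\sum_{k=1}^K\varphi(V_{-k}(\alpha))^2\sum_{i\in D_k}h(x_i)^2 .$$

By Lemma 2,

$$\vartheta(\hat\alpha)\le3\inf_{\alpha\in I}\vartheta(\alpha)+C\frac{\log^2n}{n}.\tag{6}$$

In each example, (6) forces most training sets onto the middle step of the staircase. We choose the width $W$ so that the full sample must then fall off that step.

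### Step 2: A fixed fold size

Let $A=\{1,\dots,M\}$. Let $h=s$ on $\lceil qM\rceil$ points and $h=0$ elsewhere. Take

$$\tau=n/5,\qquad W=\ell-n^{-3}.$$

We may assume that no $z_i$ lies in $(0,n^{-2})$, and that at least $n/4$ observations have $|y_i|\ge1.1$. Then $V(n^{-3})\ge n/4$. By continuity there is $\alpha_0\in I$ with $V(\alpha_0)=\tau+\ell$, and necessarily $\alpha_0\le5$.

Call a fold *silent* if all its $z_i$ vanish. Every other fold has $n^{-3}\le V_k(\alpha_0)\le\ell$. For such a fold $V_{-k}(\alpha_0)\in[\tau,\tau+W]$, so it contributes nothing to $\vartheta(\alpha_0)$.

Folds are silent independently, each with probability at most $(2qs)^\ell$. By Easy Lemma 2 there are at most $2K(2qs)^\ell+\log n$ silent folds, and each contributes at most $s^2/K$. Now (6) and the assumption on $s,q$ give

$$\vartheta(\hat\alpha)\le C_\ell\,s^2(sq)^\ell.\tag{7}$$

This proves the bound on $\theta(\hat\lambda)$.

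We claim that $V(\hat\alpha)\ge\tau+W+\gamma$. Suppose not. Call a fold *heavy* if all its responses have $|y_i|\ge7$ and its first point has $h(x_i)=s$. Every heavy fold has $\varphi(V_{-k}(\hat\alpha))=-1$:

- If $V(\hat\alpha)\le\tau-\gamma$, this is immediate.
- Otherwise $V(\hat\alpha)\ge n/6$, so $\hat\alpha\le6$. Every vote in a heavy fold then equals $1$, and $V_{-k}(\hat\alpha)<\tau+W+\gamma-\ell\le\tau-\gamma$.

Since $nq\ge\log^2n$, Easy Lemma 2 gives at least $c_\ell nq$ heavy folds. Thus $\vartheta(\hat\alpha)\ge c_\ell qs^2$. As $(sq)^\ell\le sq$, this contradicts (7) once $s$ is below a suitable constant depending on $\ell$.

The claim gives $\varphi(V(\hat\alpha))=1$. So $\hat g^{\rm rs}_{\hat\lambda}\ge s-n^{-2}\ge s/2$ at all unobserved points with $h=s$. These points have measure at least $(qM-n)/(M+1)\ge q/2$. This proves (a).

### Step 3: Large folds

Let $A=\{1,\dots,M\}$ and $h\equiv1$. Put

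$$\beta=\tfrac14\Pr(|\epsilon|\ge23),\qquad W=\beta\ell,\qquad \tau=\frac{n-\ell}5-\frac W2 .$$

The mean vote $E\omega_i(\alpha)$ decreases continuously from $\Pr(|\epsilon|>1)>0.3$ to $0$. Choose constants $\alpha_-<\alpha_+$ at which it equals $1/5+\beta/4$ and $1/5-\beta/4$. By Hoeffding's inequality we may assume $V(\alpha_-)>n/5>V(\alpha_+)$. Hence $V(\alpha_0)=n/5$ for some $\alpha_0\in[\alpha_-,\alpha_+]$.

Fold $k$ contributes to $\vartheta(\alpha_0)$ only if $|V_k(\alpha_0)-\ell/5|>W/2$. This requires

$$V_k(\alpha_-)>\ell/5+W/2\qquad\text{or}\qquad V_k(\alpha_+)<\ell/5-W/2 .$$

These events are independent across folds, and each has probability at most $2e^{-\beta^2\ell/8}$. Put $C_1=16/\beta^2$.

- If $\ell>C_1\log n$, a union bound shows that none of them occurs.
- Otherwise, by Easy Lemma 2, they occur in a fraction at most $4e^{-\beta^2\ell/8}+C_1\log^2n/n$ of the folds.

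With (6), this proves the bound on $\theta(\hat\lambda)$ in (b). In particular, $\vartheta(\hat\alpha)\le\beta$ when $\ell$ and $n$ exceed absolute constants.

It follows that at most a fraction $\beta$ of the folds have $V_{-k}(\hat\alpha)\le\tau-\gamma$. The numbers $V_{-k}(\hat\alpha)$ lie within $\ell$ of one another. Averaging them gives

$$(1-1/K)V(\hat\alpha)\ge\tau-\gamma-\beta\ell .$$

Also $V(\hat\alpha)>\tau-\gamma\ge n/11$, so $\hat\alpha\le11$ and $\alpha'\le22$.

Checking the cases $z_i\ge\alpha'$ and $z_i<\alpha'$ shows that

$$\omega_i(\alpha')\ge\left(1-\frac1K\right)\omega_i(\hat\alpha)+\frac1K1\{z_i\ge\alpha'\}.$$

We may assume that at least $3\beta n$ observations have $z_i\ge22$. Summing over $i$,

$$V(\hat\alpha)\ge V(\alpha')\ge\tau-\gamma+2\beta\ell\ge\tau+W+\gamma .$$

So both refits are within $n^{-2}$ of $1$ at every unobserved $x\ge1$. This proves (b). It also proves the first two assertions of (c) when $\ell>C_1\log n$.

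### Step 4: The plain refit

Suppose $\ell\le C_1\log n$. Take $h\equiv1$, $|A|=\lceil10M\log n/n\rceil$, $\tau=1/2$ and $W=0$.

We may assume that at most $23\log n$ observations fall in $A$, and that one of them has $|y_i|\ge1.1$. Then $V(\alpha_0)=1/2$ for some $\alpha_0\in I$. Folds that miss $A$ have $V_{-k}=V$ and contribute nothing to $\vartheta(\alpha_0)$. Hence $\vartheta(\alpha_0)\le23\ell\log n/n$, and (6) gives $\vartheta(\hat\alpha)\le C\log^2n/n$.

For large $n$, some fold therefore misses $A$ and has $|\varphi(V_{-k}(\hat\alpha))|<1$. Thus $V(\hat\alpha)<1/2+\gamma$. No vote then equals $1$, so

$$V(\alpha')=(1-1/K)V(\hat\alpha)\le(1-1/n)(1/2+\gamma)\le1/2-\gamma .$$

The plain refit is within $n^{-2}$ of $-1$ at every unobserved $x\ge1$.

Finally, both here and in Step 3, Lemma 1 shows that the refit reproduces every response with $|y_i|\le1$, up to $n^{-2}$. Since $E[\epsilon^21\{|\epsilon|\le1\}]>0.19$, Hoeffding's inequality gives $\|\hat g^{\rm pl}_{\hat\lambda}-g^*\|_D^2\ge1/6$. This completes (c).

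### Step 5: Bound $\mu\{|\hat g^{\rm rs}_\lambda-g^*|\ge s\}$

We now work under the assumptions of Theorem 2. Both bounds are trivial if $L>n$, so suppose $L\le n$.

Fix $\lambda$ and let $\Gamma=(n-\ell)\lambda\Omega$. For an index set $S$, let $f_S$ minimize

$$\frac12\sum_{i\in S}(y_i-g(x_i))^2+\Gamma(g)$$

over $\mathcal G$. Then $f_{D_{-k}}$ is the $k$th fold fit, and $f_D=\hat g^{\rm rs}_\lambda$. This is the only use of the rescaling.

For $j=1,\dots,n$ put $s_j=2^{-j}$. Define the set of observations that $g$ overshoots at scale $s_j$:

$$O_j(g)=\{(x,y):\ g^*(x)+s_j\le y<g(x)\ \text{ or }\ g(x)<y\le g^*(x)-s_j\}.$$

Let $\pi_j$ be the probability that a new observation lies in $O_j(f_D)$. Let $b_j$ be the number of sample points in $O_j(f_D)$, and let $H_j$ be the number of folds made up entirely of such points.

Apply Lemmas 4 and 5, Markov's inequality and a union bound. With probability at least $1-4n^2|\Lambda|2^{-L}=1-\delta$, for all $j$ and $\lambda$,

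$$\lfloor n/2\rfloor\pi_j\le b_j+L,\qquad \frac K2\left(\frac{b_j}n\right)^\ell\le H_j+L .$$

Since $\lfloor n/2\rfloor\ge n/3$ and $(2\ell)^{1/\ell}\le2$, it follows that

$$\pi_j\le9\left(\frac{H_j+L}{n}\right)^{1/\ell}.$$

For $i\in D_k$ let $e_i=f_{D_{-k}}(x_i)-g^*(x_i)$, and put $N_j=\#\{i:|e_i|>s_j\}$. Suppose fold $k$ is counted in $H_j$. Lemma 3, applied to $D$ and $D_{-k}$, shows that one of its points lies in $O_j(f_{D_{-k}})$. That point has $|e_i|>s_j$. Hence $H_j\le N_j$.

If $|f_D(x)-g^*(x)|\ge2s_j$, then $O_j(f_D)$ has conditional probability at least $\nu s_j$ given $x$. Therefore

$$q_j:=\mu\{|f_D-g^*|\ge2s_j\}\le\frac{\pi_j}{\nu s_j}\le\frac9{\nu s_j}\left(\frac{N_j+L}n\right)^{1/\ell}.\tag{8}$$

To obtain (2), choose $j$ with $2s_j\le s<4s_j$ and use $N_j\le n\theta/s_j^2$. If this would require $j>n$, the right side of (2) already exceeds $1$.

### Step 6: Bound $R(\hat g^{\rm rs}_\lambda)$

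We may suppose $\theta=\theta(\lambda)<1$. For any $1\le r\le n$, a dyadic decomposition gives

$$R(f_D)\le4s_r^2+16\sum_{j\le r}s_j^2q_j.\tag{9}$$

Put $a_j=s_j^2N_j/n$. Summing a geometric series for each observation shows that $\sum_ja_j\le4\theta/3$. By (8),

$$R(f_D)\le4s_r^2+\frac{144}\nu\left(\sum_{j\le r}s_j^{1-2/\ell}a_j^{1/\ell}+\left(\frac Ln\right)^{1/\ell}\right).$$

The sum over $j$ is at most

- $C\theta/s_r$ if $\ell=1$;
- $C\sqrt{r\theta}$ if $\ell=2$, by Cauchy–Schwarz;
- $C\theta^{1/\ell}\sum_j2^{-j/3}$ if $\ell\ge3$.

Take $r=\min\{n,\lceil\frac13\log_2(1/\theta)\rceil\}$. Then $\theta^{1/3}/2\le s_r\le\max\{\theta^{1/3},2^{-n}\}$ and $r\le C\log(e/\theta)$. Since $\theta^{2/3}\le\psi_\ell(\theta)$ and $\nu\le1/2$, this proves (3).

## 2.1 Lemmas

### 2.1.1 Lemma 0

For any $h,A,\tau,W$ as in Step 1, there is a regular problem with $g^*=0$ on $\{1,\dots,M\}$ and $\lambda_{min}=n^{-3}/(B(n-\ell))$ whose fits are given by (4) whenever no $x_i$ is $0$.

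**Proof**

Let $\Psi(f)=\min_t\Psi(f,t)$. We have $|f|^2\le2|f-th|^2+2Mt^2$ and $\zeta M\le\eta\gamma/2$. So the quadratic form

$$\frac{\eta\gamma}2t^2+\zeta|f-th|^2-\frac\zeta2|f|^2$$

is nonnegative, and hence convex. The other terms of $\Psi(f,t)$ are also nonnegative and jointly convex. Thus $\Psi(f)-\frac\zeta2|f|^2$ is nonnegative and convex.

Put $c_0=2/(M+1)$ and $U(f)=B\Psi(f)-c_0|f|^2$. Since $B\zeta/2=2c_0$, the function $U-c_0|f|^2$ is nonnegative and convex. On $[-3,3]^M$, the maximum and the Lipschitz constant of $U$ are at most $n^C$. By Easy Lemma 1 there is $a\in[1,n^C]$ such that

$$F=\sqrt{1+U/a}$$

is convex and takes values in $[1,2]$.

Write $f$ for the restriction of $g$ to $\{1,\dots,M\}$, and define

$$\mathcal G=\{g:f\in[-3,3]^M,\ F(f)\le g(0)\le2\},\qquad P^2(g)=\|g\|^2+(a-c_0)g(0)^2 .$$

Set $g^*(0)=2$. This problem is regular if $C_0$ is large enough, and

$$\Omega(g)=P^2(g)+\|g\|^2=c_0|f|^2+a\,g(0)^2 .$$

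When $0$ is unobserved, a minimizer has $g(0)=F(f)$. Its penalty is then $a+B\Psi(f)$, which gives (4). ∎

### 2.1.2 Lemma 1

Suppose the $x_i$ are distinct, $n\ge72$ and $n^{-3}\le\alpha\le Bn$. Let $(f,t)$ minimize (4). Then:

- $|f(x)-\varphi(V_S(\alpha))h(x)|\le n^{-2}$ at every point not observed in $S$.
- $|f(x_i)-y_i|\le n^{-2}$ for every $i\in S$ with $|y_i|\le h(x_i)$.

**Proof**

For fixed $t$, the minimization separates over points. At an unobserved point the minimum is $0$, attained only at $f(x)=th(x)$.

At an observed point, dropping the $\zeta$ term changes the minimum by at most $16\zeta$. Call the resulting minimum $m_i(t)$. It is constant if $x_i\notin A$.

If $x_i\in A$, put $r=h(x_i)+\eta(1+t)$. The minimizer has the sign of $y_i$. Its absolute value is $|y_i|$ if $|y_i|\le r$, is $r$ if $r<|y_i|\le r+\alpha$, and is $\min\{|y_i|-\alpha,3\}$ otherwise. Substitution gives

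$$m_i'(t)=-\eta\min\{(|y_i|-r)_+/\alpha,1\}.$$

This is within $2\eta^2n^3$ of $-\eta\omega_i(\alpha)$.

After minimizing over $f$ and dividing by $\eta$, the criterion is therefore a constant plus $\kappa(t)-V_S(\alpha)t+\xi(t)$, where

$$|\xi(t)|\le2\eta n^4+16n\zeta/\eta=18n^{-9}.$$

The function $\kappa(t)-V_S(\alpha)t$ is $\gamma$-strongly convex, and its minimizer on $[-1,1]$ is $\varphi(V_S(\alpha))$. Hence

$$(t-\varphi(V_S(\alpha)))^2\le72n^{-9}/\gamma\le n^{-4}.$$

This proves the first assertion.

If $|y_i|\le h(x_i)$, the two quadratic terms at $x_i$ are minimized at

$$\frac{y_i+2\alpha\zeta\,th(x_i)}{1+2\alpha\zeta}.$$

This value lies in $[-h(x_i),h(x_i)]$, where the tube term vanishes, so it equals $f(x_i)$. Its distance from $y_i$ is at most $4\alpha\zeta\le32n^{-3}$. ∎

### 2.1.3 Lemma 2

Condition on the $x_i$ and $|y_i|$, and suppose they satisfy (5). With probability at least $1-4/n$, inequality (6) holds for every minimizer of the cross-validation criterion.

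**Proof**

For $i\in D_k$ put $d_i(\alpha)=\varphi(V_{-k}(\alpha))h(x_i)$, so that $|d(\alpha)|^2=n\vartheta(\alpha)$. The conditioning fixes these vectors. The signs of the $y_i$ remain independent and uniform.

Choose at most $n^7+1$ points of $I$ such that each $\alpha\in I$ has a chosen point $\bar\alpha$ with $|V(\alpha)-V(\bar\alpha)|\le n^{-6}$. All votes are nonincreasing, so the same bound holds for every $V_{-k}$. Since $\varphi$ is $n^4$-Lipschitz, $|d_i(\alpha)-d_i(\bar\alpha)|\le n^{-2}$.

By Hoeffding's inequality, with probability at least $1-2(n^7+1)n^{-8}$, every chosen point satisfies

$$2\Big|\sum_iy_id_i(\bar\alpha)\Big|\le16|d(\bar\alpha)|\log n\le\frac12|d(\bar\alpha)|^2+128\log^2n .$$

Let $Q(\alpha)$ be the sum of squared validation residuals minus $\sum_iy_i^2$. By Lemma 1, each held-out prediction at $\alpha$ is within $2n^{-2}$ of $d_i(\bar\alpha)$. Thus, for all $\alpha\in I$,

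$$\frac n2\vartheta(\alpha)-C\log^2n\le Q(\alpha)\le\frac{3n}2\vartheta(\alpha)+C\log^2n .$$

Since $\hat\alpha$ minimizes $Q$, (6) follows. ∎

### 2.1.4 Lemma 3

Fix $j$ and any finite list of observations. With $f_S$ as in Step 5, let

$$\mathcal E(S)=\{i:(x_i,y_i)\in O_j(f_S)\},$$

where $i$ ranges over the whole list. If $S\ne S'$, then some $i\in S\triangle S'$ belongs to both or to neither of $\mathcal E(S)$ and $\mathcal E(S')$. Consequently the map $S\mapsto S\triangle\mathcal E(S)$ is injective.

(This is the unique sink property of Szabó and Welzl (2001). Its link with complementarity problems and convex programs goes back to Stickney and Watson (1978); see also Gärtner and Schurr (2006). Gibbs, Cherian and Candès (2025) use a version with one deleted point for quantile regression.)

**Proof**

Write $f=f_S$ and $f'=f_{S'}$, with values $f_i,f_i'$ at $x_i$. Suppose the first assertion fails. Then $f\ne f'$, and $y_i$ lies between $f_i$ and $f_i'$ for every $i\in S\triangle S'$.

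Differentiate the criterion for $S$ at $f$ in the direction $f'-f$. Optimality and strict convexity give

$$\sum_{i\in S}(y_i-f_i)(f_i'-f_i)<\Gamma(f')-\Gamma(f).$$

Adding the corresponding inequality for $S'$,

$$\sum_{S\cap S'}(f_i'-f_i)^2+\sum_{S\setminus S'}(y_i-f_i)(f_i'-f_i)+\sum_{S'\setminus S}(y_i-f_i')(f_i-f_i')<0 .$$

Every term is nonnegative, which is a contradiction.

If $S\triangle\mathcal E(S)=S'\triangle\mathcal E(S')$, then $S\triangle S'=\mathcal E(S)\triangle\mathcal E(S')$. The first assertion then forces $S=S'$. ∎

### 2.1.5 Lemma 4

With $m=\lfloor n/2\rfloor$, we have $E\,2^{m\pi_j-b_j}\le2n$.

(The proof uses an auxiliary sample, as in Vapnik and Chervonenkis (1971).)

**Proof**

Extend the data to $N=n+m$ i.i.d. observations. By Lemma 3,

$$\sum_{|S|=n}2^{|S\triangle\mathcal E(S)|}\le\sum_{T\subseteq\{1,\dots,N\}}2^{|T|}=3^N\le(N+1)\binom Nn2^n .$$

The last step holds because $\binom Nk2^k$ is largest at $k=n$.

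All summands on the left have the same expectation. For $S=D$ the exponent is $n-b_j+Z$, where $Z$ counts the new observations in $O_j(f_D)$. Hence

$$E\,2^{Z-b_j}\le N+1\le2n .$$

Given the original data, $Z$ is binomial with parameters $m$ and $\pi_j$. The conditional mean of $2^Z$ is therefore $(1+\pi_j)^m\ge2^{m\pi_j}$. ∎

### 2.1.6 Lemma 5

We have $E\,2^{K(b_j/n)^\ell/2-H_j}\le n+1$.

**Proof**

The fit $f_D$ is symmetric in the observations. Given $b_j$, the indices of the sample points in $O_j(f_D)$ thus form a uniform subset of $D$ of size $b_j$.

Put $p=b_j/n$, and form another subset by including each index independently with probability $p$. Its most likely size is $b_j$, so it has that size with probability at least $1/(n+1)$. Given that size, it is uniform. The number of folds it contains is binomial with parameters $K$ and $p^\ell$. Therefore

$$E[2^{-H_j}\mid b_j]\le(n+1)(1-p^\ell/2)^K\le(n+1)2^{-Kp^\ell/2}.\qquad∎$$

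## 2.2 Easy auxiliary facts

### 2.2.1 Easy Lemma 1

Suppose $U\ge0$ is $L_0$-Lipschitz on a cube and $U-c_0|f|^2$ is convex, where $c_0>0$. If $a\ge L_0^2/(4c_0)$, then $F=\sqrt{1+U/a}$ is convex.

**Proof**

Let $p$ be a subgradient of $U$ at an interior point $f$. Since $|p|\le L_0$ and $F\ge1$,

$$F(f+d)^2\ge F(f)^2+\frac{p\cdot d+c_0|d|^2}{a}\ge\left(F(f)+\frac{p\cdot d}{2aF(f)}\right)^2 .$$

So $F$ has a supporting affine function at every interior point. Being continuous, it is convex. ∎

### 2.2.2 Easy Lemma 2

If $Z$ is binomial, then

$$\Pr(Z>2EZ+\log n)\le1/n,\qquad \Pr(Z<EZ/2)\le e^{-EZ/8}.$$

**Proof**

Use $Ee^{tZ}\le\exp\{(e^t-1)EZ\}$ and Markov's inequality, with $t=1$ and $t=-1$. ∎

# 3 Corollaries

## 3.1 A continuum of values and several penalty parameters

Let the penalty be $\sum_{j=1}^J\lambda_j\Omega_j$, where $\Omega_j=P_j^v+\frac w2\|\cdot\|^2$, each $P_j$ is a semi-norm, and $v\ge1$. Keep the noise assumption of Theorem 2. Suppose that, for a constant $u$,

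$$\Lambda\subseteq[n^{-u},n^u]^J,\qquad w\ge n^{-u},\qquad \sup_{\mathcal G}\Omega_j\le n^u,$$

and that $\|f-f'\|_\infty\le n^u\|f-f'\|$ for all $f,f'\in\mathcal G$.

Then (3) holds simultaneously for all $\lambda\in\Lambda$, with probability at least $1-\delta$, if we take

$$L=C(u)\big(J\log n+\log(1/\delta)\big).$$

Regular problems satisfy these conditions with $J=1$.

**Proof**

We may assume $J\le n$. The penalties are strongly convex in $\|\cdot\|$, and hence strictly convex on $\mathcal G$. Let $f,f'$ be fits to the same data at $\lambda,\lambda'$. Adding their optimality inequalities gives

$$\frac12n^{-2u}\|f-f'\|^2\le Jn^u\max_j|\lambda_j-\lambda_j'| .$$

The same inequality holds for rescaled refits.

So $\Lambda$ has a deterministic subset of size at most $n^{C(u)J}$ with the following property. Each $\lambda$ has a representative $\lambda'$ whose fold fits and rescaled refit are within $1/n$ of its own in supremum norm.

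Apply Theorem 2 to this subset. The two risks differ by at most $2/n$, and $\theta(\lambda')\le2\theta(\lambda)+2/n^2$. Since $\psi_\ell$ is nondecreasing and concave with $\psi_\ell(0)=0$,

$$\psi_\ell(\theta(\lambda'))\le2\psi_\ell(\theta(\lambda))+Cn^{-1/\ell}.\qquad∎$$

## 3.2 The exact exponent, and which fold sizes preserve consistency

Fix $\ell$ and put $p_\ell=\min\{2/3,1/\ell\}$. For large $n$ and $\log^2n/n\le\rho\le c_\ell$, some regular problem satisfies

$$\theta(\hat\lambda)\le C_\ell\,\rho,\qquad R(\hat g^{\rm rs}_{\hat\lambda})\ge c_\ell\,\rho^{p_\ell}\tag{10}$$

with probability at least $1-C/n$. This has the following consequence. If $p>p_\ell$, then no constant $C'$ and remainder $r_n\to0$ make

$$R(\hat g^{\rm rs}_{\hat\lambda})\le C'\theta(\hat\lambda)^p+r_n$$

hold with probability at least $1/2$ on all regular problems.

Now let $K=K_n$ vary. Say that a refit *preserves consistency* if, along every sequence of regular problems with $\theta(\hat\lambda)\to0$ in probability, its risk also tends to $0$ in probability. The rescaled refit preserves consistency if and only if $n/K_n$ is bounded. The plain refit never does.

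**Proof**

For (10), apply Theorem 1(a). When $\ell=1$, take $q=1$ and $s=\rho^{1/3}$. When $\ell\ge2$, take $s$ to be a small constant and $q=(\rho/s^{\ell+2})^{1/\ell}$. In both cases the risk is at least $qs^2/8$. To exclude $p>p_\ell$, fix a small enough $\rho$ and let $n\to\infty$.

If $n/K_n$ is bounded, Section 3.1 with $\delta=1/n$ shows that the rescaled refit preserves consistency. Otherwise, use Theorem 1(b) along a subsequence on which $n/K_n\to\infty$, and Theorem 1(c) for the remaining $n$. The statement about the plain refit is Theorem 1(c). ∎

## 3.3 Leave-one-out with a fixed penalty parameter

The exponent $2/3$ is a cost of choosing $\lambda$ from the data. Under the assumptions of Theorem 2, suppose $\ell=1$ and the conditional noise density is also at most $\bar\nu$. Then every fixed $\lambda$ satisfies the linear bound

$$E\,R(\hat g^{\rm rs}_\lambda)\le\frac C\nu\left(\bar\nu\,E\theta(\lambda)+\frac{\log n}n\right).$$

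**Proof**

Lemma 4 and Jensen's inequality give $E\pi_j\le3(Eb_j+\log_2(2n))/n$. By Lemma 3, observation $i$ lies in $O_j(f_D)$ exactly when it lies in $O_j(f_{D\setminus\{i\}})$. Given $x_i$ and the other observations, this has probability at most $\bar\nu|e_i|1\{|e_i|>s_j\}$. Hence

$$\sum_js_j\,Eb_j\le2\bar\nu\,n\,E\theta(\lambda).$$

Substitute these bounds and $q_j\le\pi_j/(\nu s_j)$ into (9), with $r=n$. ∎
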